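# Minimax Rates for Adversarially Robust Multi-task Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning a representation from $t$ source tasks so that a predictor trained on top of it, from few target examples, withstands inference-time attacks. Watkins, Nguyen-Tang, Ullah and Arora proved rates for this problem in which the input dimension $d$ multiplies every source complexity and the feature dimension $k$ multiplies the target complexity. We show that $d$ need only multiply the complexity of the shared representation, for both Lipschitz losses and smooth nonnegative losses. For smooth losses with a relaxed triangle inequality, we give a proper learner whose fast rates in the per-task and target sample sizes contain neither dimension. Lower bounds match these rates up to logarithmic factors whenever transfer beats the non-robust rate for learning the representation from the target data alone. The lower bounds for the source terms hold for every learner, proper or not.

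## 1 Introduction

Multi-task representation learning (MTRL) is meant for settings with many tasks and little data per task. A rich representation is fitted to the pooled data, and each task pays only for a simple predictor, or head, on top of it. When an adversary can perturb test inputs, one would like this division of cost to survive.

Let $\mathcal H$ be a class of representations from $\mathbb R^d$ to $\mathbb R^k$, and let $\mathcal F$ and $\mathcal F_0$ be the classes of source and target heads. There are $t$ source tasks with $n$ examples each, and $m$ target examples. Write $C(\cdot)$ for the non-adversarial complexity of a class, and let $\nu,\varepsilon$ measure task diversity. For Lipschitz losses, Watkins et al. [19] bound the excess adversarial transfer risk by

$$\tilde O\left(\frac1\nu\sqrt{\frac{d\,C(\mathcal F)}{n}+\frac{d\,C(\mathcal H)}{nt}}+\sqrt{\frac{k\,C(\mathcal F_0)}{m}}+\varepsilon\right),$$

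and they prove a corresponding optimistic rate for smooth losses. To our knowledge these are the best rates known for general classes. They are vacuous unless *every* source task has more than $d\,C(\mathcal F)$ examples, however many tasks there are.

We ask: *which of the sample sizes $n$, $nt$ and $m$ must pay for robustness, and in which dimension?* For Lipschitz losses, we show that the algorithm of [19] achieves

$$\tilde O\left(\frac1\nu\sqrt{\frac{k\,C(\mathcal F)}{n}+\frac{d\,C(\mathcal H)}{nt}}+\sqrt{\frac{k\,C(\mathcal F_0)}{m}}+\varepsilon\right).$$

For smooth nonnegative losses with a relaxed triangle inequality, and for $m\le nt$ and $\nu\le1$, a new algorithm achieves $\tilde O(\nu^{-1}\Gamma_{\rm src}+\Gamma_{\rm tar}+\varepsilon)$, where

$$\begin{aligned}
\Gamma_{\rm src}&=\Phi\Big(L^*_{\rm src},\frac{kC(\mathcal F)}{n}+\frac{dC(\mathcal H)}{nt}\Big)+\frac{C(\mathcal F)}{n}+\frac{kC(\mathcal F)+dC(\mathcal H)}{nt},\\
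\Gamma_{\rm tar}&=\Phi\Big(L^*_{\rm tar},\frac{kC(\mathcal F_0)}{m}\Big)+\frac{C(\mathcal F_0)}{m}+\frac{kC(\mathcal F_0)}{nt}.
\end{aligned}\tag{1}$$

Here $\Phi(L,r)=\min\{L,\sqrt{Lr}\}$, and $L^*_{\rm src},L^*_{\rm tar}$ are the adversarial risks of the ground-truth predictors. When these risks vanish, the terms $dC(\mathcal F)/n$ and $kC(\mathcal F_0)/m$ of [19] become $C(\mathcal F)/n$ and $C(\mathcal F_0)/m$. Every dimension factor is then divided by the total sample size $nt$.

Our contributions are as follows.

1. We prove a chain rule for adversarial loss classes (Lemma 1). It replaces $dC(\mathcal F)$ by $kC(\mathcal F)$ in both rates of [19], with no change of algorithm (Theorems 1 and 2).
2. We give a proper learner with no tuning parameters that attains (1) (Theorem 3). It uses no additional data.
3. We show that every term of (1) is necessary, and that Theorem 2 is tight without the relaxed triangle inequality (Theorem 4).

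### 1.1 Difficulties and techniques

- The analysis in [19] discretizes the attack in input space and only then separates $\mathcal F$ from $\mathcal H$, so both classes pay for $d$. We discretize twice: in input space to cover $\mathcal H$, and then in feature space, once for each element of that cover.
- A single task may have too few examples to certify that its head is robust. We bound the adversarial loss by an ordinary loss plus a term that involves no label. That term can be estimated for each head from the inputs of all tasks.
- A class of complexity $C(\mathcal H)$ can carry about $C(\mathcal H)$ bits that matter for clean target predictions. Our lower bound keeps these bits secret from source data that reveal about $d$ times as much information. It does so with a wiretap code whose key is stored inside the perturbation sets.

### 1.2 Prior work

**Adversarial generalization.** Passing to a dataset inflated by a net of attacks is due to [13]. The route from Rademacher complexity through fat-shattering to sup-norm covers appears in [16], and with the inequality of Rudelson and Vershynin [15] in [6, 19]. We follow it for scalar classes. Montasser, Hanneke and Srebro [12] showed that proper robust learning can fail, by letting different hypotheses err at different perturbations. Our lower bound uses a quantitative form of that device. Recently, Montasser [11] and Hanneke and Shaeiri [7] showed that improper bagging learns binary VC classes robustly at the non-robust rate. Theorem 4 shows that transfer under robust task diversity has no such guarantee.

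**Adversarial transfer.** Task diversity comes from [17], and its robust form from [19]. A linear model was analyzed earlier in [5]. Non-adversarial chain rules are given in [9, 17]. Covering a composition one layer at a time is standard [3], as is treating an output coordinate as an extra input [14].

**Optimistic rates and unlabeled data.** Optimistic rates for smooth losses were proved in [16] and extended to MTRL in [20]. Our localization uses offset symmetrization [8]. For single-task classification, splitting the robust error into a clean error and a label-free term is known [1, 22, 23], and [2] characterizes the resulting savings in labels. Algorithm 2 adapts this idea to real-valued losses, with the source tasks supplying one another's unlabeled data.

## 2 Problem setup and preliminaries

We work in the setting of [19]. Inputs lie in $\mathcal X\subseteq(\mathbb R^d,\|\cdot\|_{\mathcal A})$, labels in $\mathcal Y\subseteq\mathbb R$, and features in $(\mathbb R^k,\|\cdot\|)$, with $k\le d$. The target task is $P_0$ and the source tasks are $P_1,\dots,P_t$. There are $h^*\in\mathcal H$, $f_0^*\in\mathcal F_0$ and $f_1^*,\dots,f_t^*\in\mathcal F$ such that:

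- (a) all tasks have the same input marginal;
- (b) under $P_j$, the label has law $P_{y|x}(\cdot\mid f_j^*\circ h^*(x))$;
- (c) $f_j^*\circ h^*$ minimizes the standard risk of task $j$ in its class.

Theorems 1 and 2 use none of these conditions, and Theorem 3 uses only (a). Our lower-bound instances satisfy all three.

The examples $(x_j^i,y_j^i)\sim P_j$ are independent. Put $N=\max\{nt,m\}$. The letter $K$ denotes an absolute constant that may change between lines, $a\lesssim a'$ means $a\le Ka'$, and $\tilde O$ hides logarithms. We assume that suprema are measurable and that the minimizers we select exist.

**Adversarial training.** An attack is a nonempty class $\mathcal A$ of maps $\mathcal X\to\mathcal X$. Write $\mathcal A(x)=\{A(x):A\in\mathcal A\}$ and

$$\ell_{\mathcal A}(g;x,y)=\sup_{z\in\mathcal A(x)}\ell(g(z),y).$$

The adversarial risks are

$$R_{\rm tar}(g)=\mathbb E_{P_0}\ell_{\mathcal A}(g;x,y),\qquad R_{\rm src}(\mathbf f,h)=\frac1t\sum_{j=1}^t\mathbb E_{P_j}\ell_{\mathcal A}(f_j\circ h;x,y),$$

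with empirical versions $\hat R_{\rm tar},\hat R_{\rm src}$. Put $L^*_{\rm src}=R_{\rm src}(\mathbf f^*,h^*)$ and $L^*_{\rm tar}=R_{\rm tar}(f_0^*\circ h^*)$. The excess transfer risk of an output $\hat g$ is $\mathcal E=R_{\rm tar}(\hat g)-L^*_{\rm tar}$. A learner is *proper* if $\hat g\in\mathcal F_0\circ\mathcal H$.

**Algorithm 1** (Two-stage adversarial MTRL [19]). Let $(\hat{\mathbf f},\hat h)$ minimize $\hat R_{\rm src}$ over $\mathcal F^{\otimes t}\times\mathcal H$. Output a minimizer of $\hat R_{\rm tar}$ over $\mathcal F_0\circ\hat h$.

**Definition 1** (Robust task diversity [19]). The tasks are $(\nu,\varepsilon,\mathcal A)$-diverse if every $h\in\mathcal H$ satisfies

$$\inf_{f\in\mathcal F_0}R_{\rm tar}(f\circ h)-L^*_{\rm tar}\le\nu^{-1}\Big(\inf_{\mathbf f\in\mathcal F^{\otimes t}}R_{\rm src}(\mathbf f,h)-L^*_{\rm src}\Big)+\varepsilon .$$

**Complexities.** The worst-case Rademacher width of a real-valued class $\mathcal Q$ is

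$$\hat{\mathfrak R}(\mathcal Q,s)=\sup_{z_1,\dots,z_s}\mathbb E_\sigma\sup_{q\in\mathcal Q}\frac1s\sum_{i=1}^s\sigma_iq(z_i).$$

Let $\bar{\mathcal H}=\{(x,u)\mapsto\langle u,h(x)\rangle:h\in\mathcal H\}$, where $u$ ranges over the dual unit ball. Define

$$\mathfrak R_{\mathcal F}(s)=\sup_{h\in\mathcal H}\hat{\mathfrak R}(\mathcal F\circ h,s),\qquad\mathfrak R_{\mathcal H}(s)=L_{\mathcal F}\,\hat{\mathfrak R}(\bar{\mathcal H},s),$$

with $L_{\mathcal F}$ as in Assumption 3, and define $\mathfrak R_{\mathcal F_0}$ like $\mathfrak R_{\mathcal F}$. For each of the three classes, $C(\mathcal Q)$ denotes any number with $\mathfrak R_{\mathcal Q}(s)\le\sqrt{C(\mathcal Q)/s}$ for all $s$.

**Assumptions.**

**Assumption 1** (Lipschitz loss). Each $\ell(\cdot,y)$ is $L_\ell$-Lipschitz, and $|\ell|\le b$.

**Assumption 2** (Smooth nonnegative loss). Each $\ell(\cdot,y)$ has an $H$-Lipschitz derivative on $\mathbb R$, and $0\le\ell\le b$.

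**Assumption 3** (Lipschitz classes). All heads are $L_{\mathcal F}$-Lipschitz, and all representations are $L_{\mathcal H}$-Lipschitz.

**Assumption 4** (Bounded attacks). Every set $\mathcal A(x)\subseteq\mathcal X$ has diameter at most $\Delta$.

Under Assumption 2, a gradient step with step size $1/H$ shows that $(\ell')^2\le2H\ell$. Hence $\sqrt\ell$ is $\sqrt{H/2}$-Lipschitz, and we take $L_\ell=\sqrt{2Hb}$.

## 3 Adversarial multi-task representation learning

The cost of an attack in dimension $D\in\{0,k,d\}$ is

$$\Lambda_D=\sqrt{w_D}\,\log w_D,\qquad w_D=\log(16N^2)+D\log\big(5+10L_\ell L_{\mathcal F}L_{\mathcal H}\Delta N/b\big).$$

Thus $\Lambda_0=\tilde O(1)$, $\Lambda_k=\tilde O(\sqrt k)$ and $\Lambda_d=\tilde O(\sqrt d)$. Set

$$\rho_{\rm src}=\Lambda_k\mathfrak R_{\mathcal F}(n)+\Lambda_d\mathfrak R_{\mathcal H}(nt),\qquad\rho_{\rm tar}=\Lambda_k\mathfrak R_{\mathcal F_0}(m).$$

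Throughout this section, Assumptions 3 and 4 hold, the tasks are $(\nu,\varepsilon,\mathcal A)$-diverse, and $\delta\in(0,1)$. Full proofs are in Appendix C.

### 3.1 Lipschitz losses

**Theorem 1.** *Under Assumption 1, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$\mathcal E-\varepsilon\lesssim\frac1\nu\Big(L_\ell\rho_{\rm src}\log(2N)+b\sqrt{\tfrac{\log(2/\delta)}{nt}}\Big)+L_\ell\rho_{\rm tar}\log(2N)+b\sqrt{\tfrac{\log(2/\delta)}m}.$$

The theorem rests on a chain rule for covers. Fix sets $Z_1,\dots,Z_M\subseteq\mathcal X$ and a class $\mathcal G$ of $M$-tuples of functions, with the pseudometric

$$\operatorname{dist}(g,g')=\max_i\sup_{z\in Z_i}|g_i(z)-g_i'(z)|.$$

We say that $\mathcal G$ has *resolution* $\rho$ if, for every $\alpha\ge\rho$, it can be partitioned into at most $\exp(M\rho^2/\alpha^2)$ cells of diameter at most $\alpha$. We regard $\mathcal F^{\otimes t}(\mathcal H)$ as a class of $nt$-tuples, with $f_j\circ h$ in position $(j,i)$.

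**Lemma 1** (Adversarial chain rule). *Let $\eta=b/(L_\ell N)$. For any $n,t$ with $nt\le N$ and any inputs $x_j^i\in\mathcal X$, the class $\mathcal F^{\otimes t}(\mathcal H)$ has resolution*

$$K\big(\Lambda_k\mathfrak R_{\mathcal F}(n)+\Lambda_d\mathfrak R_{\mathcal H}(nt)+\eta\big)$$

*on the sets $\mathcal A(x_j^i)$. On singletons $\{x_j^i\}$, the same holds with $\Lambda_0$ in place of $\Lambda_k$.*

**Proof Sketch 1.** *Cover $\bar{\mathcal H}$ on a net of the attack sets, which has $e^{\tilde O(d)}$ points. For each element $\bar h$ of the cover, the sets $\bar h(\mathcal A(x_j^i))$ lie in $\mathbb R^k$ and have nets of $e^{\tilde O(k)}$ points. Cover each head on those smaller nets. Theorem 1 then follows from Dudley's integral.*

### 3.2 Smooth and nonnegative losses

Put

$$r_{\rm src}=H\rho_{\rm src}^2\log^2(2N)+\frac{b\log(2/\delta)}{nt},\qquad r_{\rm tar}=H\rho_{\rm tar}^2\log^2(2N)+\frac{b\log(2/\delta)}{m}.\tag{2}$$

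**Theorem 2.** *Under Assumption 2, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$\mathcal E-\varepsilon\lesssim\frac1\nu\Big(\sqrt{L^*_{\rm src}r_{\rm src}}+r_{\rm src}\Big)+\sqrt{(L^*_{\rm tar}+\varepsilon)r_{\rm tar}}+r_{\rm tar}.$$

The fast terms here still include $kC(\mathcal F)/n$ and $kC(\mathcal F_0)/m$. The next condition lets us remove $k$ from both.

**Assumption 5** (Relaxed triangle inequality). There is $\kappa\ge1$ such that, for all $u,u'\in\mathbb R$ and $y,y'\in\mathcal Y$,

$$\ell(u,y)\le\kappa\big(\ell(u,y')+\ell(u',y')+\ell(u',y)\big).$$

This holds for every loss within constant factors of $\min\{(u-y)^2,b\}$. It also holds for labels $\pm1$ whenever $\ell(u,1)+\ell(u,-1)\ge c>0$ for all $u$, with $\kappa=\max\{1,b/c\}$.

Define the label-free loss and its average over all source inputs by

$$\ell^{\min}_{\mathcal A}(g;x)=\inf_{y\in\mathcal Y}\ell_{\mathcal A}(g;x,y),\qquad\hat U(g)=\frac1{nt}\sum_{j=1}^t\sum_{i=1}^n\ell^{\min}_{\mathcal A}(g;x_j^i).$$

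**Algorithm 2** (Two-stage adversarial MTRL with pooled inputs).

$$(\hat{\mathbf f},\hat h)\in\arg\min_{\mathbf f\in\mathcal F^{\otimes t},\,h\in\mathcal H}\ \max\Big\{\hat R_{\rm src}(\mathbf f,h),\ \frac1{3t}\sum_{j=1}^t\hat U(f_j\circ h)\Big\}\qquad\text{(Stage 1)}$$

$$\hat g\in\arg\min_{g\in\mathcal F_0\circ\hat h}\ \max\Big\{\hat R_{\rm tar}(g),\ \tfrac13\hat U(g)\Big\}\qquad\text{(Stage 2)}$$

Define $\bar r_{\rm src}$ and $\bar r_{\rm tar}$ as in (2), with $\rho_{\rm src}$ and $\rho_{\rm tar}$ replaced by

$$\begin{aligned}\bar\rho_{\rm src}&=\Lambda_0\mathfrak R_{\mathcal F}(n)+\Lambda_k\mathfrak R_{\mathcal F}(nt)+\Lambda_d\mathfrak R_{\mathcal H}(nt),\\ \bar\rho_{\rm tar}&=\Lambda_0\mathfrak R_{\mathcal F_0}(m)+\Lambda_k\mathfrak R_{\mathcal F_0}(nt)+\Lambda_d\mathfrak R_{\mathcal H}(nt).\end{aligned}$$

**Theorem 3.** *Let $m\le nt$. Under Assumptions 2 and 5, with probability at least $1-\delta$, Algorithm 2 satisfies*

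$$\mathcal E-\varepsilon\lesssim\frac{\kappa^2}\nu\big(\Phi(L^*_{\rm src},r_{\rm src})+\bar r_{\rm src}\big)+\kappa\big(\Phi(L^*_{\rm tar}+\varepsilon,r_{\rm tar})+\bar r_{\rm tar}\big).$$

For $\nu\le1$, the representation term in $\bar r_{\rm tar}$ is absorbed by $\bar r_{\rm src}/\nu$, and we obtain (1).

**Proof Sketch 2.** *Lemma 1 gives relative deviation bounds for three losses: the adversarial loss, the loss under one fixed attack, and the label-free loss. The first bound proves Theorem 2 and handles a comparator of large risk. When that risk is small, Assumption 5 bounds the adversarial loss by the other two losses, and the objective of Algorithm 2 controls both.*

## 4 Lower bounds

Fix $k\le d$, $m\le nt$, $\nu\in(0,1]$ and $\varepsilon,L_{\rm src},L_{\rm tar}\in[0,1]$. Fix integers

$$c_0\log(2t)\le v_{\mathcal F},\,v_0,\,v_{\mathcal H}\le2^{k/2},$$

where $c_0$ is a large absolute constant. A *problem* consists of a domain, a loss, the three classes, and a family of task tuples $(P_0,\dots,P_t)$. The learner knows the problem but not the tuple. We call the problem *admissible* if:

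- the feature norm is Euclidean, and the attacker may move $x$ to any point of $\mathcal X$ within distance $1$;
- Assumptions 1–4 hold with absolute constants;
- $C(\mathcal F)\lesssim v_{\mathcal F}$, $C(\mathcal F_0)\lesssim v_0$ and $C(\mathcal H)\lesssim v_{\mathcal H}$;
- every tuple satisfies (a)–(c), is $(\nu,\varepsilon,\mathcal A)$-diverse, and has $L^*_{\rm src}\le L_{\rm src}$ and $L^*_{\rm tar}\le L_{\rm tar}$.

Evaluate (1) at $v_{\mathcal F},v_0,v_{\mathcal H},L_{\rm src},L_{\rm tar}$. Let $\Gamma_{\rm own}=\sqrt{L_{\rm tar}v_{\mathcal H}/m}+v_{\mathcal H}/m$ be the non-robust optimistic rate for learning the representation from the target data alone.

**Theorem 4.** *There is an absolute $c>0$ such that the following statements hold for every norm on $\mathbb R^d$.*

*(i) There is an admissible problem satisfying Assumption 5 with $\kappa=9$ on which every learner, for some tuple and with probability at least $1/2$, has*

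$$\mathcal E\ge c\min\{1,\ \Gamma_{\rm own},\ \nu^{-1}\Gamma_{\rm src}+\varepsilon\}.$$

*(ii) There is such a problem on which every proper learner, in the same sense, has $\mathcal E\ge c\min\{1,\Gamma_{\rm tar}\}$.*

*(iii) If Assumption 5 is not required, then (i) and (ii) hold with $kv_{\mathcal F}/n$ added to $\Gamma_{\rm src}$ and $kv_0/m$ added to $\Gamma_{\rm tar}$.*

Suppose that transfer is useful, in the sense that $\min\{1,\nu^{-1}\Gamma_{\rm src}+\varepsilon\}\lesssim\Gamma_{\rm own}$. This always holds in the few-shot regime $m\le v_{\mathcal H}$. Then (i) and (ii) match Theorem 3, up to logarithms and truncation at a constant. With $L_{\rm src}=L_{\rm tar}=1$ they match Theorem 1. Part (iii), under the same condition on the enlarged $\Gamma_{\rm src}$, matches Theorem 2.

**Proof Sketch 3.** *The target labels encode a message of $v_{\mathcal H}$ bits. The source tasks show this message masked by a key of $dv_{\mathcal H}$ or $kv_{\mathcal F}$ bits. Each hypothesis displays its masked pattern at full size only at perturbations selected by a low-degree polynomial. This keeps the standard complexity small while the adversarial risk still sees the whole pattern. Diversity therefore holds, yet the source sample is almost independent of the message.*

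## 5 Conclusion

In robust MTRL, the input dimension is a cost of the shared representation alone, and no learner avoids it. The heads pay for the feature dimension. Under Assumption 5 and robust realizability, that cost too can be moved to the pooled sample.

We have not optimized logarithms, and we do not address the conjecture of [19] on removing the factor $\log d$. Our lower bound on the target terms is for proper learners only, and [7, 11] suggest that improper learners can do better there. The lower bounds also leave open the case where $t$ is exponentially large in the class complexities.

## A Technical comparison to [19]

Theorems 2 and 5 of [19] multiply the complexity of the composite source class by $\tilde O(\sqrt d)$. Their displayed rates follow by splitting that complexity with the Gaussian chain rule, for a Euclidean feature norm. These are the rates we improve. An improvement has to treat $\mathcal F$ and $\mathcal H$ separately, because the instances behind the $d$-terms of Theorem 4 have a single head and already need the factor $\sqrt d$. If the composite class is much simpler than its parts, the unsplit bound may be smaller than ours. Both bounds hold for Algorithm 1.

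The Gaussian chain rule measures $\mathcal H$ by its vector-valued width, which uses an independent multiplier for each output coordinate. For the Euclidean norm, $\hat{\mathfrak R}(\bar{\mathcal H},s)$ is at most $\sqrt2$ times the vector-valued Rademacher width [10]. So our $C(\mathcal H)$ is no larger than theirs, up to the Lipschitz constants that their rates suppress. In our lower-bound instances both widths are $O(\sqrt{v_{\mathcal H}/s})$.

## B Lemmas

We use the following known results. The fat-shattering dimension $\mathrm{vc}(\mathcal Q,\gamma)$ is the largest number of points on which $\mathcal Q$ realizes every sign pattern with margin $\gamma$ around fixed thresholds.

**Lemma 2** ([15, Theorem 4.4], in a slightly weakened form; see also [19, Lemma 2]). *There is an absolute $c\in(0,1/4]$ with the following property. Let $\mathcal Q$ be bounded by $B$ on a finite set $Z$, and let $0<\alpha<B/2$ and $0<\xi<1$. Then its sup-norm covering number satisfies*

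$$\log\mathcal N_\infty(\mathcal Q,\alpha,Z)\lesssim\mathrm{vc}(\mathcal Q,c\xi\alpha)\,\log(B|Z|/\alpha)\,\log^\xi(2|Z|).$$

**Lemma 3** (Standard width bounds [16, 18]). *For $T\subseteq\mathbb R^M$ and $u_0>0$, with covers in the normalized Euclidean norm,*

$$\mathbb E\sup_{\psi\in T}\frac1M\sum_i\sigma_i\psi_i\lesssim u_0+\int_{u_0}^\infty\sqrt{\frac{\log\mathcal N_2(T,u)}M}\,du.$$

*Moreover, $\hat{\mathfrak R}(\mathcal Q,s)\lesssim\sqrt{v/s}$ if $\mathcal Q$ consists of at most $2^v$ functions bounded by $1$, or of indicators with VC dimension at most $v$.*

**Lemma 4** ([4, Theorem 6.10]). *If $F$ is convex and $L$-Lipschitz on $\mathbb R^M$, and $\sigma$ is uniform on $\{\pm1\}^M$, then $\Pr(F(\sigma)>\mathbb EF+u)\le e^{-u^2/(8L^2)}$ for $u>0$.*

We also use two volume bounds, valid in any $D$-dimensional normed space. A set inside a ball of radius $R$ contains an $\alpha$-net of at most $(1+2R/\alpha)^D$ points. Every maximal $\alpha$-separated subset of that ball has at least $(R/\alpha)^D$ points.

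## C Proofs

### C.1 Structural results

**Lemma 5.** *There is an absolute $c_1\ge1$ with the following property. Let $\mathfrak R=\hat{\mathfrak R}(\mathcal Q,s)$, let $Z$ be finite and nonempty, and let $w\ge\log(16s|Z|)$. For every positive $\alpha\ge c_1\mathfrak R\log w$, the class $\mathcal Q$ has a partition into at most $\exp\big(c_1^2sw(\mathfrak R\log w)^2/\alpha^2\big)$ cells of sup-norm diameter at most $\alpha$ on $Z$.*

*Proof.* We use Khintchine's inequality $\mathbb E|\sum_{i\le l}\sigma_i|\ge\sqrt{l/2}$. Repeating one point $s$ times shows that the values of $\mathcal Q$ at any point span an interval of length at most $2\sqrt{2s}\,\mathfrak R$. After subtracting a fixed member, the class is therefore bounded by $B=3\sqrt s\,\alpha$.

Suppose that $v\ge1$ points are shattered with margin $\gamma>\mathfrak R$. Then $v<s$, since otherwise $\mathfrak R\ge\gamma$. Form a sample of size $s$ from these points in which each appears at least $s/(2v)$ times. This gives $\mathfrak R\ge(\gamma/s)\,v\sqrt{s/(4v)}$. Hence $\mathrm{vc}(\mathcal Q,\gamma)\le4s\mathfrak R^2/\gamma^2$, as in [16].

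Apply Lemma 2 at radius $\alpha/2$ with $\xi=1/\log w<1$. The margin $\gamma=c\xi\alpha/2$ exceeds $\mathfrak R$ when $c_1>2/c$. Finally, $\log(2B|Z|/\alpha)\le w$ and $\log^\xi(2|Z|)\le w^\xi=e$. The claim follows for $c_1$ large enough. ∎

*Proof of Lemma 1.* Put $Q=1+2L_{\mathcal F}L_{\mathcal H}\Delta/\eta$, so that $w_D=\log(16N^2)+D\log(5Q)$. Let $\rho=\Lambda_k\mathfrak R_{\mathcal F}(n)+\Lambda_d\mathfrak R_{\mathcal H}(nt)$, and fix $\alpha\ge c_1\rho+\eta$.

*Representations.* Let $Z$ be a union of $\eta/(L_{\mathcal F}L_{\mathcal H})$-nets of the attack sets, with $|Z|\le ntQ^d$. Let $V$ be a $1/2$-net of the dual unit ball with $|V|\le5^k$, so that $\|y\|\le2\max_{u\in V}|\langle u,y\rangle|$ for all $y\in\mathbb R^k$. Since $k\le d$, we have $\log(16nt|Z||V|)\le w_d$.

Apply Lemma 5 to $L_{\mathcal F}\bar{\mathcal H}$ on $Z\times V$, with $s=nt$. It partitions $\mathcal H$ into at most $\exp(c_1^2nt\Lambda_d^2\mathfrak R_{\mathcal H}(nt)^2/\alpha^2)$ cells. For $h,h'$ in one cell and $z$ in any attack set,

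$$L_{\mathcal F}\|h(z)-h'(z)\|\le2\alpha+2\eta\le4\alpha.\tag{3}$$

*Heads.* Fix a member $\bar h$ of one cell, and fix a task $j$. Each set $\bar h(\mathcal A(x_j^i))\subseteq\mathbb R^k$ has diameter at most $L_{\mathcal H}\Delta$, so it contains an $\eta/L_{\mathcal F}$-net of at most $Q^k$ points. Choose one preimage of each net point, over all $i\le n$. This gives $Z_j\subseteq\mathcal X$ with $|Z_j|\le nQ^k$.

Apply Lemma 5 to $\mathcal F\circ\bar h$ on $Z_j$, with $s=n$ and $w=w_k$. It partitions $\mathcal F$ into at most $\exp(c_1^2n\Lambda_k^2\mathfrak R_{\mathcal F}(n)^2/\alpha^2)$ cells. For $f,f'$ in one cell and $z$ in an attack set of task $j$,

$$|f(\bar h(z))-f'(\bar h(z))|\le\alpha+2\eta\le3\alpha.\tag{4}$$

*Composition.* Group the pairs $(\mathbf f,h)$ by the cell of $h$, and then by the $t$ cells of the heads. There are at most $\exp(c_1^2nt\rho^2/\alpha^2)$ groups. By (3), used twice, and (4), each group has diameter at most $11\alpha$. So the class has resolution $11(c_1\rho+\eta)$.

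On singletons we may take $|Z_j|\le n$, and then $w_0$ replaces $w_k$. ∎

We apply Lemma 1 in three ways: as stated; to one task with the $nt$ pooled inputs; and to one task with $m$ inputs, heads $\mathcal F_0$ and the single representation $\hat h$. In the last case the representation term is zero.

**Lemma 6.** *Let $\mathcal G$ be a class of $M$-tuples with resolution $\rho$, and let $\mathcal G'\subseteq\mathcal G$. If $\psi:\mathcal G'\to\mathbb R^M$ is $L$-Lipschitz from $\operatorname{dist}$ to the normalized Euclidean norm, then*

$$\mathbb E\sup_{g\in\mathcal G'}\frac1M\sum_i\sigma_i\psi_i(g)\lesssim L\rho\log(2M).$$

*Proof.* For $u\ge L\rho$ we have $\log\mathcal N_2(\psi(\mathcal G'),u)\le M(L\rho/u)^2$. For $u\ge2\sqrt M L\rho$ this is below $\log2$, so the covering number is $1$. Apply Lemma 3 with $u_0=L\rho$. ∎

The next lemma does not require identically distributed examples.

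**Lemma 7.** *Let $W_1,\dots,W_M$ be independent, and let $\Psi$ be a class of $M$-tuples of $[0,b]$-valued functions. Write $\hat P\psi=\frac1M\sum_i\psi_i(W_i)$ and $P\psi=\mathbb E\hat P\psi$. Suppose that, for every realization and every $a>0$,*

$$\mathbb E_\sigma\sup_{\psi:\hat P\psi\le a}\frac1M\sum_i\sigma_i\psi_i(W_i)\le\sqrt{ar_0}.$$

*Fix $\lambda\in(0,1/2]$ and put $r=r_0+b\log(2/\delta)/M$. With probability at least $1-\delta$, every $\psi\in\Psi$ satisfies*

$$P\psi\le(1+4\lambda)\hat P\psi+Kr/\lambda,\qquad\hat P\psi\le(1+4\lambda)P\psi+Kr/\lambda.$$

*Proof.* Fix the realization, and let $Y=\sup_\psi\frac1M\sum_i(\sigma_i-\lambda)\psi_i(W_i)$. Put $u_0=16r_0/\lambda$ and $\beta=M\lambda/(256b)$. For $u>u_0$ and $l\ge0$, put $a_l=2^lu/\lambda$, and let $F_l(\sigma)$ be the supremum in the hypothesis at level $a_l$.

If $\psi$ witnesses $Y>u$, and $l$ is the least index with $\hat P\psi\le a_l$, then $F_l>\lambda a_l/2$. On the other hand, $\mathbb EF_l\le\sqrt{a_lr_0}\le\lambda a_l/4$, and $F_l$ is convex and $\sqrt{ba_l/M}$-Lipschitz. Lemma 4 gives

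$$\Pr(Y>u)\le\min\Big\{1,\sum_{l\ge0}e^{-2^{l+1}\beta u}\Big\}\le2e^{-2\beta u}.$$

Integrating yields $\mathbb Ee^{\beta Y}\le3e^{\beta u_0}$.

Now let $X=\sup_\psi[P\psi-\hat P\psi-\lambda(P\psi+\hat P\psi)]$. Introduce independent copies $W_i'$, apply Jensen's inequality, and swap $W_i$ with $W_i'$ according to $\sigma_i$. Together with Cauchy–Schwarz, this gives

$$\mathbb Ee^{\beta X/2}\le\mathbb E\exp\Big(\frac\beta{2M}\sup_\psi\sum_i\big[(\sigma_i-\lambda)\psi_i(W_i')+(-\sigma_i-\lambda)\psi_i(W_i)\big]\Big)\le\mathbb Ee^{\beta Y}.$$

Hence $X\le2u_0+(2/\beta)\log(6/\delta)\lesssim r/\lambda$ with probability at least $1-\delta/2$. The same argument applies with $P$ and $\hat P$ exchanged. Rearrange, using $(1+\lambda)/(1-\lambda)\le1+4\lambda$. ∎

### C.2 Lipschitz losses

In all three upper bounds, the two stages are joined in the same way. If $R_{\rm src}(\hat{\mathbf f},\hat h)-L^*_{\rm src}\le\mathcal E_1$, then Definition 1 gives

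$$L':=\inf_{f\in\mathcal F_0}R_{\rm tar}(f\circ\hat h)\le L^*_{\rm tar}+\varepsilon+\mathcal E_1/\nu.\tag{5}$$

*Proof of Theorem 1.* Each adversarial loss is $L_\ell$-Lipschitz with respect to $\operatorname{dist}$. By Lemmas 1 and 6, the source adversarial loss class has Rademacher width at most $KL_\ell(\rho_{\rm src}+\eta)\log(2N)$ on every sample. Also $L_\ell\eta\log(2N)\lesssim b/\sqrt N$.

Symmetrization and the bounded differences inequality need only independence. They show that, with probability at least $1-\delta/2$, we may take

$$\mathcal E_1=K\Big(L_\ell\rho_{\rm src}\log(2N)+b\sqrt{\log(2/\delta)/(nt)}\Big).$$

Condition on the source data. The same argument for $\mathcal F_0\circ\hat h$ gives, with probability at least $1-\delta/2$,

$$R_{\rm tar}(\hat g)-L'\lesssim L_\ell\rho_{\rm tar}\log(2N)+b\sqrt{\log(2/\delta)/m}.$$

Combine this with (5). ∎

### C.3 Smooth and nonnegative losses

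Fix any $A_0\in\mathcal A$. Consider the losses $\ell_{\mathcal A}(g;x,y)$ and $\ell^{\min}_{\mathcal A}(g;x)$, with $\operatorname{dist}$ taken over the attack sets. Consider also $\ell(g(A_0(x)),y)$, with $\operatorname{dist}$ taken over the singletons $\{A_0(x)\}$.

Suprema and infima preserve Lipschitz constants, so the square root of each loss is $\sqrt{H/2}$-Lipschitz. Write

$$\psi_i-\psi_i'=\big(\sqrt{\psi_i}-\sqrt{\psi_i'}\big)\big(\sqrt{\psi_i}+\sqrt{\psi_i'}\big).$$

On the subclass with empirical loss at most $a$, this shows that the vector of losses is $\sqrt{2Ha}$-Lipschitz in the sense of Lemma 6. So for a class of resolution $\rho$, Lemma 7 applies with $r_0=KH\rho^2\log^2(2N)$. The term $\eta$ in Lemma 1 contributes only $H\eta^2\log^2(2N)\lesssim b/N$.

We treat both stages at once, with the following notation.

- In Stage 1, $g$ stands for $(\mathbf f,h)$, $M=nt$, and the comparator is $g^\circ=(\mathbf f^*,h^*)$.
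- In Stage 2, $g\in\mathcal F_0\circ\hat h$, $M=m$, and $g^\circ$ attains $L'$. Statements about the target sample are conditional on the source data.

Let $R,\hat R,r,\bar r$ be the quantities of the stage, and let $\hat g$ be its minimizer. Put $L=R(g^\circ)$ and $\tau=b\log(2/\delta)/M$, so that $\tau\le\min\{r,\bar r\}$. Put $\lambda=\frac12\min\{1,\sqrt{r/L}\}$. By Bernstein's inequality and Lemma 7, each of the following holds with probability at least $1-\delta/8$:

$$\hat R(g^\circ)\le L+K(\sqrt{L\tau}+\tau),\tag{6}$$

$$R(g)\le(1+4\lambda)\hat R(g)+Kr/\lambda\quad\text{for all }g.\tag{7}$$

*Proof of Theorem 2.* Since $\hat R(\hat g)\le\hat R(g^\circ)$, (6) and (7) give $R(\hat g)-L\lesssim\sqrt{Lr}+r$ in each stage. By (5),

$$\sqrt{L'r_{\rm tar}}\le\sqrt{(L^*_{\rm tar}+\varepsilon)r_{\rm tar}}+\mathcal E_1/\nu+r_{\rm tar}.$$

Adding the Stage 2 bound to (5) proves the theorem. ∎

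*Proof of Theorem 3.* Let $R_0,\hat R_0$ be the risks under the single attack $A_0$, so that $\hat R_0\le\hat R$. Let $U(g)=\mathbb E\,\ell^{\min}_{\mathcal A}(g;x)$ under the common marginal. In Stage 1, $U$ and $\hat U$ denote averages over the $t$ heads.

Apply Assumption 5 with $u=g(z)$ and $u'=g(A_0(x))$. Take the supremum over $z\in\mathcal A(x)$, then the infimum over $y'$, then expectations. This gives the second inequality in

$$U(g)\le R(g)\le\kappa\big(R_0(g)+2U(g)\big),\tag{8}$$

and the first is immediate.

Now use Lemma 7 with $\lambda=1/2$. The singleton case of Lemma 1 gives, with probability at least $1-\delta/8$,

$$R_0(g)\le3\hat R_0(g)+K\bar r\quad\text{for all }g.\tag{9}$$

The $nt$ source inputs are i.i.d. by (a). Treating them as one task gives, with probability at least $1-\delta/8$,

$$U(g)\le3\hat U(g)+K\bar r,\qquad\hat U(g)\le3U(g)+K\bar r.\tag{10}$$

In Stage 1, (10) holds uniformly over $\mathcal F\circ\mathcal H$, and hence for averages over heads. In Stage 2 it holds uniformly over all of $\mathcal F_0\circ\mathcal H$, where $m\le nt$ handles the confidence term. So the dependence of $\hat h$ on the source inputs is harmless.

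Let $S=\max\{\hat R(\hat g),\hat U(\hat g)/3\}$ be the optimal value of the objective. Evaluating the objective at $g^\circ$, and using (6), (8) and (10), we get

$$S\le L+K(\sqrt{L\tau}+\bar r).$$

If $L\ge r$, then (7) gives $R(\hat g)-L\lesssim\sqrt{Lr}+\bar r$. If $L<r$, then (8)–(10) give

$$R(\hat g)\le\kappa(21S+K\bar r)\lesssim\kappa(L+\bar r).$$

In both cases $R(\hat g)-L\lesssim\kappa(\Phi(L,r)+\bar r)$.

The map $L\mapsto\Phi(L,r)$ is nondecreasing and $1$-Lipschitz. So (5) gives

$$\Phi(L',r_{\rm tar})\le\Phi(L^*_{\rm tar}+\varepsilon,r_{\rm tar})+\mathcal E_1/\nu.$$

Add the Stage 2 bound to (5), and take a union bound over the eight events. ∎

### C.4 Lower bounds

We first construct the code, by the random-coding method for wiretap channels [21]. A *batch* with pattern $\zeta\in\{\pm1\}^J$ consists of $n'$ independent draws. Each draw is blank with probability $1-p$. Otherwise it is a pair $(i,\sigma)$, where the site $i$ is uniform on $[J]$ and the sign $\sigma$ has mean $\gamma\zeta_i$, with $\gamma\in(0,1]$. Let $\mathsf P_\zeta$ be the law of the batch, and let $\bar{\mathsf P}$ be its average over all $\zeta$. Products of patterns are coordinatewise.

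**Lemma 8.** *Let $v_{\mathcal H},B\ge6$ be integers, let $J=16(v_{\mathcal H}+B)$, and suppose that $n'p\gamma^2\le B/32$. There are patterns $\theta^a$, indexed by messages $a\in[2^{v_{\mathcal H}}]$, and patterns $\zeta^\omega$, indexed by keys $\omega\in[2^B]$, such that:*

1. *the products $\theta^a\zeta^\omega$ for distinct pairs $(a,\omega)$ differ in at least $J/4$ coordinates;*
2. *the average over $a$ of $\mathrm{KL}\big(2^{-B}\sum_\omega\mathsf P_{\theta^a\zeta^\omega}\,\big\|\,\bar{\mathsf P}\big)$ is at most $2^{1-B/2}$.*

*Proof.* Draw all patterns independently and uniformly. By Hoeffding's inequality, the first property fails with probability at most $4^{J/16}e^{-J/8}\le1/4$.

For fixed $a$, the patterns $\theta^a\zeta^\omega$ are independent and uniform. Since $\mathrm{KL}\le\chi^2$, the expected divergence is at most

$$2^{-B}\,\mathbb E_\zeta\sum_O\frac{\mathsf P_\zeta(O)^2}{\bar{\mathsf P}(O)}=2^{-B}\,\mathbb E_{O\sim\bar{\mathsf P}}\Big[2^J\sum_\zeta\Pr(\zeta\mid O)^2\Big]=2^{-B}\,\mathbb E\prod_{i=1}^J(1+\mu_i^2).$$

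Here $O$ ranges over batches and $\mu_i=\mathbb E[\zeta_i\mid O]$. The last step uses that the posterior is a product measure.

Condition on the sites drawn, and let $n_i$ be the number of visits to $i$. The $\mu_i$ are then independent. A sign of mean $\pm\gamma$ has divergence at most $\gamma^2$ from a fair sign. So the signs seen at $i$ carry at most $n_i\gamma^2$ information about $\zeta_i$, and Pinsker's inequality gives $\mathbb E\mu_i^2\le2n_i\gamma^2$. The expected product is therefore at most

$$\mathbb Ee^{2\gamma^2\sum_in_i}=\big(1+p(e^{2\gamma^2}-1)\big)^{n'}\le e^{7n'p\gamma^2}\le2^{B/2}.$$

By Markov's inequality, the second property fails with probability at most $1/2$. ∎

*Proof of Theorem 4.* It suffices to obtain each term separately, since a sum of boundedly many terms is comparable to the largest one and $\Phi(L,\cdot)$ is subadditive. Steps 1–7 treat the source terms, and Step 8 treats the target terms.

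**Step 1: the loss.** Let $\mathcal Y=[-1,1]$ and $\ell(u,y)=\phi(u-y)$. Here $\phi$ is the even function with $\phi(0)=0$ and $\phi'(u)=\min\{2u,1,(3-u)_+\}$ for $u\ge0$. It is a bounded Huber loss, convex on $[-2,2]$, with $\phi(1)=3/4$ and $\phi(2)=7/4$. Assumptions 1 and 2 hold. Since $\frac34\min\{u^2,1\}\le\phi(u)\le\frac94\min\{u^2,1\}$, Assumption 5 holds with $\kappa=9$.

For a label $\pm1$ with mean $\gamma_0\in(0,1]$, predicting $u$ has risk

$$T(u)=\tfrac{1+\gamma_0}2\phi(1-u)+\tfrac{1-\gamma_0}2\phi(1+u).$$

This function is convex on $[-1,1]$, has slope $-\gamma_0$ on $[-\frac12,\frac12]$, and does not decrease as $u$ moves away from $[-1,1]$. It is minimized at $u^*=1-\frac{1-\gamma_0}{2(1+\gamma_0)}\in(\frac12,1]$. Consequently,

$$T(u)-T(u^*)\ge\gamma_0/2\ \text{ for }u\le0,\qquad T(-u^*)-T(u^*)\le2\gamma_0.\tag{11}$$

Also $T(u^*)\le3/4$, with $T(u^*)=0$ when $\gamma_0=1$.

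**Step 2: the domain.** We store the key in one of two places. In the *head placement*, put $(D,v)=(k,v_{\mathcal F})$. In the *representation placement*, put $(D,v)=(d,v_{\mathcal H})$. We also choose one of the four modes in the table below. Put $B=v$ in the plain mode and $B=Dv$ in the others, and let $J=16(v_{\mathcal H}+B)$.

A large $c_0$ forces $k$ to be large, so $J\le16(D+1)2^{k/2}\le2^D$. Identify $[J]$ with a subset of the field $\mathbb F$ of order $2^D$. Let

$$\mathcal Z=[J]\times\{\pm1\}\times(\mathbb F\cup\{\star\}),\qquad\mathcal X=\mathcal Z\cup\{x_0,x_1,\dots,x_J\}.$$

The points $(i,\sigma,\cdot)$ form a cluster with center $(i,\sigma,\star)$. Each $x_i$ is a cluster by itself.

Place the $3J+1$ centers in a ball of radius $100$ in $\mathbb R^d$, at mutual distance at least $4$. Place each cluster as a $1/8$-separated subset of the unit ball around its center. The volume bound permits both. The attack set of a center is then exactly its cluster, and every map from $\mathcal X$ into a ball of radius $3$ is $48$-Lipschitz.

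Put $\tau_0=1/J$. For a pattern $\zeta$ and a polynomial $\pi$ over $\mathbb F$, define a function $g[\zeta,\pi]$ on $\mathcal Z$ and labeled examples $E_{i,\sigma}$ as follows.

| mode | $g[\zeta,\pi]$ at $(i,\sigma,o)$ | $E_{i,\sigma}$ | $(\beta_0,\beta_1)$ |
|---|---|---|---|
| noisy | $\sigma\zeta_i(\tau_0\mathbf 1_{o=\star}+\mathbf 1_{o=\pi(i)})$ | $((i,1,\star),\sigma)$ | $(3/4,\ 1)$ |
| input | $\mathbf 1_{\sigma\zeta_i=-1}\mathbf 1_{o=\pi(i)}$ | $((i,\sigma,\star),0)$ | $(0,\ 3/4)$ |
| plain | $\sigma\zeta_i$ | $((i,1,\star),\sigma)$ | $(0,\ 7/4)$ |
| slack | as in the noisy mode | $((i,1,\star),\sigma/2)$ | $(0,\ 3/4)$ |

The slack mode is used only for (iii). In that mode we redefine $\ell(u,y)=\phi((|u-y|-\frac12)_+)$ for $y=\pm\frac12$, which preserves Assumptions 1 and 2.

In every mode, $g[\zeta,\pi]$ has adversarial loss $\beta_0+\beta_1\mathbf 1_{\zeta_i\ne\sigma}$ on $E_{i,\sigma}$. For example, in the noisy mode its values on the cluster are $0$, $\tau_0\zeta_i$ and $\zeta_i$. The worst loss is thus $\phi(1)$ if $\zeta_i=\sigma$, and $\phi(2)$ otherwise.

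**Step 3: the source parameters.** We use the following six cases. The number $n'$ counts the examples that carry information about one key.

| placement | mode | $n'$ | term obtained |
|---|---|---|---|
| head | noisy | $n$ | $\Phi(L_{\rm src},kv_{\mathcal F}/n)$ |
| head | plain | $n$ | $v_{\mathcal F}/n$ |
| head | slack | $n$ | $kv_{\mathcal F}/n$ |
| head | input | $nt+m$ | $kv_{\mathcal F}/(nt)$ |
| representation | noisy | $nt$ | $\Phi(L_{\rm src},dv_{\mathcal H}/(nt))$ |
| representation | input | $nt+m$ | $dv_{\mathcal H}/(nt)$ |

Set

$$(p,\gamma)=\begin{cases}\Big(\dfrac{L_{\rm src}}2,\ \min\Big\{1,\sqrt{\dfrac{B}{16n'L_{\rm src}}}\Big\}\Big)&\text{in the noisy mode},\\[3mm]\Big(\min\Big\{\dfrac12,\dfrac B{32n'}\Big\},\ 1\Big)&\text{otherwise}.\end{cases}\tag{12}$$

Then $n'p\gamma^2\le B/32$. Since $m\le nt$, the product $p\gamma$ is at least a constant times the listed term, truncated at $1$. Fix a code from Lemma 8.

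**Step 4: the classes.** Let $\mathbf e$ be the first basis vector of $\mathbb R^k$. Every representation carries a message $a$, and maps $x_i$ to $3\theta_i^a\mathbf e$ for $i\ge1$. The class $\mathcal F_0$ has the single member $f_0(z)=u^*\operatorname{sign}(z_1)\min\{1,(|z_1|-2)_+\}$.

*Head placement.* Embed $\mathcal Z\cup\{x_0\}$ in the unit ball of $\mathbb R^k$ by a map $\iota$ with $1/16$-separated image. This is possible because there are at most $5\cdot4^k\le16^k$ points. Assign distinct polynomials $\pi_\omega$ of degree less than $2v$ to the keys. Define

$$h_a(i,\sigma,o)=\iota(i,\theta_i^a\sigma,o),\qquad h_a(x_0)=\iota(x_0),$$

$$f_\omega(z)=\sum_{x\in\mathcal Z}g[\zeta^\omega,\pi_\omega](x)\,\big(1-32\|z-\iota(x)\|\big)_+.$$

Each $g[\zeta,\pi]$ depends on $\sigma$ and $\zeta_i$ only through their product. Hence $f_\omega\circ h_a=g[\theta^a\zeta^\omega,\pi_\omega]$ on $\mathcal Z$.

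*Representation placement.* Assign distinct polynomials $\pi_{a,\omega}$ of degree less than $2v$ to the pairs $(a,\omega)$. There are $2^{2Dv}\ge2^{v_{\mathcal H}+B}$ available. Let $h_{a,\omega}=g[\theta^a\zeta^\omega,\pi_{a,\omega}]\,\mathbf e$ on $\mathcal Z$, and let $h_{a,\omega}(x_0)=0$. The class $\mathcal F$ has the single member $f(z)=\operatorname{sign}(z_1)\min\{|z_1|,(2-|z_1|)_+\}$.

In both placements, all Lipschitz constants are absolute. Source predictors vanish outside $\mathcal Z$, and target predictors vanish on $\mathcal Z\cup\{x_0\}$.

We now bound the complexities. Outside the plain mode, each nonempty level set $\{g=1\}$ has one point per site, whose last coordinate is given by the polynomial of $g$. Two such sets with different polynomials share fewer than $2v$ points. Shattering $2v+1$ points would require one set containing all of them and another containing exactly $2v$. So these sets have VC dimension at most $2v$, and the same holds for the sets $\{g=-1\}$.

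The remainder $g-\mathbf 1_{g=1}+\mathbf 1_{g=-1}$ is bounded by $1/J$ and ranges over at most $2^J$ functions. In the plain mode there are only $2^v$ functions. By Lemma 3 and subadditivity of the width, the functions $g$ that define $\mathcal F$ or $\mathcal H$ have width $O(\sqrt{v/s})$.

In the head placement, evaluating $f_\omega$ at a point gives a fixed multiple in $[0,1]$ of one evaluation of $g[\zeta^\omega,\pi_\omega]$. By contraction, $C(\mathcal F)\lesssim v_{\mathcal F}$. The class $\mathcal H$ has $2^{v_{\mathcal H}}$ bounded members, so $C(\mathcal H)\lesssim v_{\mathcal H}$. In the representation placement, the values at the $x_i$ add width $O(\sqrt{v_{\mathcal H}/s})$, so again $C(\mathcal H)\lesssim v_{\mathcal H}$. Classes with one member have width zero.

**Step 5: the tasks.** A tuple is indexed by a message $a$ and keys $\omega_1,\dots,\omega_t$. The keys are unrestricted in the first three cases of Step 3, and are all equal in the last three. Let $q\le1/2$ and $\gamma_0$ be parameters chosen in Step 7.

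Source task $j$ draws $i$ uniformly from $[J]$ and outputs:

- with probability $p$, the example $E_{i,\sigma}$, where $\sigma$ has mean $\gamma\theta_i^a\zeta_i^{\omega_j}$;
- with probability $q$, the example $(x_i,0)$;
- otherwise, the example $(x_0,0)$.

The input marginal is the same for all $j$, and the target uses it too. Target labels are $0$, except at $x_i$ for $i\ge1$, where they are signs with mean $\gamma_0\theta_i^a$. The ground truth consists of the representation and heads with indices $a,\omega_1,\dots,\omega_t$.

Condition (b) holds because the label law is determined by the ground-truth prediction. Prediction $0$ gives label $0$. Prediction $\pm\tau_0$ gives a sign of mean $\pm\gamma$, halved in the slack mode. Prediction $\pm1$ gives label $\pm1$, and prediction $\pm u^*$ gives a sign of mean $\pm\gamma_0$. The last two rules agree when $u^*=1$.

Condition (c) holds for the target because its ground truth is Bayes optimal. In the noisy mode, the clean source loss of a pattern $\zeta'$ on $E_{i,\sigma}$ is $3/4-\tau_0\zeta_i'\sigma$, whose mean is minimized by the true pattern. In the other modes, the source ground truth has zero loss.

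On a source task with true pattern $\zeta$, a predictor with pattern $\zeta'$ has adversarial risk

$$p\Big(\beta_0+\beta_1\frac{1-\gamma}2+\beta_1\gamma\,\frac{|\{i:\zeta_i\ne\zeta_i'\}|}J\Big).\tag{13}$$

So $L^*_{\rm src}\le5p/4\le L_{\rm src}$ in the noisy mode, and $L^*_{\rm src}=0$ otherwise.

We now check diversity. A representation with the true message has target excess risk zero and nonnegative source excess risk. A representation with any other message has source excess risk at least $3p\gamma/16\ge p\gamma/6$ for every choice of heads, by (13) and Lemma 8. Its target excess risk is at most $2q\gamma_0$, by (11). Thus Definition 1 holds whenever

$$2q\gamma_0\le\frac{p\gamma}{6\nu}+\varepsilon.\tag{14}$$

**Step 6: the message stays hidden.** Suppose also that

$$mq\gamma_0^2\le v_{\mathcal H}/32.\tag{15}$$

Draw $a$ and the free keys independently and uniformly. The data depend on $a$ only through the target labels at the $x_i$ and through at most $t$ batches, one per free key. Given $a$, the batches are independent.

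Compare with the reference law in which each batch follows $\bar{\mathsf P}$ and those target labels are fair. The chain rule for KL divergence and Lemma 8 give

$$I(a;\text{data})\le t\,2^{1-B/2}+mq\gamma_0^2\le1+v_{\mathcal H}/32,$$

because $B\ge c_0\log(2t)$. Since $v_{\mathcal H}\ge6$, Fano's inequality shows that every estimator of $a$ errs with probability at least $1/2$.

Let $\hat g:\mathcal X\to\mathbb R$ be the output of any learner. The patterns $\theta^a$ differ pairwise in at least $J/4$ coordinates. If $\theta_i^a\hat g(x_i)\le0$ at fewer than $J/8$ sites, the pattern nearest to the signs of $\hat g$ recovers $a$. So with probability at least $1/2$ there are at least $J/8$ such sites, and (11) gives

$$\mathcal E\ge q\gamma_0/16.$$

This holds on average over the tuples, and hence for some tuple.

**Step 7: the target parameters.** Form two candidates for $(q,\gamma_0)$ from (12), with $(L_{\rm src},B,n')$ replaced by $(L_{\rm tar},v_{\mathcal H},m)$. Both satisfy (15) and give $L^*_{\rm tar}\le L_{\rm tar}$. For one of them, $q\gamma_0\gtrsim\min\{1,\Gamma_{\rm own}\}$. Take that one, and decrease $q$ if necessary until (14) holds. Then

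$$q\gamma_0\gtrsim\min\{1,\ \Gamma_{\rm own},\ p\gamma/\nu+\varepsilon\}.$$

With Step 3 and $\nu\le1$, this proves (i) and the source part of (iii).

**Step 8: the target terms.** Use the head placement with $v=v_0$. Let $\mathcal H=\{h_1\}$, let $\mathcal F_0=\{f_\omega\}$, and let $\mathcal F=\{0\}$. The target task is the source task of Step 5 with message $1$, key $\omega$ and $q=0$. The source tasks have the same input marginal and label $0$. Conditions (a)–(c) hold as before, and diversity is trivial because there is only one representation.

Choose $(p,\gamma)$ by (12) with $L_{\rm tar}$ in place of $L_{\rm src}$. Take $n'=nt+m$ in the input mode and $n'=m$ otherwise. For a uniform key,

$$I(\omega;\text{data})\le n'p\gamma^2\le B/32.$$

By Fano's inequality, a proper learner selects a wrong key with probability at least $1/2$. By (13), its excess risk is then at least $p\gamma/6$. The noisy, plain, input and slack modes give, up to constants and truncation at $1$, the terms

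$$\Phi(L_{\rm tar},kv_0/m),\qquad v_0/m,\qquad kv_0/(nt),\qquad kv_0/m.$$

This proves (ii) and completes (iii). ∎
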